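# Exact Proximal Operators for the ℓ₀ Sparse Group Lasso in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pruning a network with the ℓ₀ sparse group lasso requires a nonconvex proximal step at every iteration. Shao et al. solved this step for one group of $n$ weights in $O(n\log n)$ time, and gave a local method for two levels of groups. We compute a global minimizer for every tree-structured family of groups in deterministic time linear in the total size of the groups. In particular, both of their operators take $O(n)$ time. The algorithm rounds reals to polynomially bounded integers, and we show that $\Omega(n\log n)$ time is necessary without rounding. On trees of depth $d$ the algorithm takes $O(nd)$ time, and we prove a matching lower bound. A second algorithm removes the dependence on depth. It computes the whole regularization path to accuracy $\varepsilon$ in $O(n\log^8(n/\varepsilon))$ time, and it finds the exact minimizer in nearly linear time unless the penalty parameter is extremely close to a breakpoint of the path.

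**Keywords:** proximal operator; ℓ₀ regularization; tree-structured group lasso; network pruning; lower bounds

## 1. Introduction

Neural networks are often pruned before they are deployed on small devices. Group penalties remove whole neurons or channels, while an ℓ₀ penalty removes individual weights. The MobilePrune method of Shao et al. [1] combines the two and trains by proximal alternating linearized minimization [2], whose analysis calls for a global minimizer of each proximal subproblem.

For a single group, Theorem 1 of [1] supplies such a minimizer in $O(n\log n)$ time by sorting the weights. Convolutional layers lead to a two-level tree of groups, for which [1] gives an iteration aimed at a local solution. It is natural to ask whether trees can be handled exactly, and at what cost.

Our answer rests on three observations. First, the curvature of the Euclidean norm leaves a gap between the weights that an optimal solution keeps and those it removes. The unpruned solution locates this gap within polynomially many buckets, so integer sorting is enough to obtain an exact answer.

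Second, a long composition of shrinkage maps is analytic on short intervals. It can therefore be stored through a few samples and applied to many candidate supports at once.

Third, the inputs at which many supports tie have very large algebraic degree, and an exact algorithm must pay for this degree.

These observations give a linear-time exact algorithm (Theorem 1), a nearly linear algorithm for trees of any depth (Theorem 2), and lower bounds (Theorem 3). Section 2 reviews earlier work and Section 3 summarizes the results. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 concludes. Auxiliary lemmas appear in Appendix A.

## 2. Related Work

### 2.1. Tree-Structured Sparsity

Without the ℓ₀ term, the proximal operator of a tree-structured group norm is a composition of group soft-thresholdings. This is due to Jenatton et al. [3] and Liu and Ye [4]. We use their result to evaluate a fixed support. Our task is to choose the support.

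### 2.2. Algorithms for the ℓ₀ Norm

The closest result is Theorem 1 of [1], whose formula for a fixed support is the one-group case of our Lemma 1. Zhao [5] treats overlapping groups by ADMM and bounds the optimal value, without a guarantee of global optimality.

Han, Gómez and Pang [6] reduce convex submodular problems with indicator variables to submodular set minimization. Our objective has this structure, which gives polynomial time through general algorithms. We use it only to certify optimality. Bhathena et al. [7] give an $O(n^2)$ parametric algorithm for a different problem, quadratic optimization with indicators and a tree-structured Hessian.

### 2.3. Geometric and Algebraic Tools

Maximizing a convex function of two parameters over the vertices of a planar hull is classical; see Hassin and Tamir [8]. Our use of buckets follows Gonzalez's maximum-gap algorithm [9]. The list in Appendix A.1 is a nonlinear analogue of the affine composition tree of Agarwal, Phillips and Sadri [10], and our expiring clocks are modeled on kinetic data structures [11].

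The lower bounds use Ben-Or's theorem [12] and combine ideas from Rabin's theorem [13] and Strassen's degree bound [14]. Lickteig [15] developed degree bounds for real decision problems through orderings of function fields.

## 3. Overview

We count arithmetic operations, square roots and comparisons on reals at unit cost, together with the usual operations on integer words of logarithmic length. *Rounding* means taking the integer part of a real in $[0,n^{O(1)}]$. Only Algorithm 1 uses rounding. All algorithms considered are deterministic.

In Table 1, $N$ is the total size of the groups and $\Delta$ is the distance from the ℓ₀ parameter to the nearest breakpoint of the path.

**Table 1.** Cost of an exact proximal step.

| Groups | Shao et al. [1] | This paper | Worst-case lower bound |
|---|---|---|---|
| One group | $O(n\log n)$ | $O(n)$ | $\Omega(n\log n)$ without rounding |
| Two levels | local solution only | $O(n)$ | $\Omega(n)$ |
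| Depth $d\le n/2$ | not treated | $O(N)\subseteq O(nd)$ | $\Omega(nd)$, even with rounding |
| Any depth | not treated | $O(n\log^8(n+\lVert y\rVert^2/\Delta))$ | $\Omega(n^2)$ for unrestricted $\Delta$ |

Both algorithms pass a nested sequence of candidate supports from the leaves to the root. The first orders the candidates approximately and evaluates them exactly. The second evaluates them lazily and examines a candidate only when it may have become redundant.

## 4. Methods

### 4.1. ℓ₀ Sparse Group Lasso on a Tree

A family of groups is *tree-structured* if any two groups are disjoint or nested. We may discard groups of weight zero, merge repeated groups, and treat each maximal group separately.

We thus consider a rooted tree whose leaves are the coordinates $[n]=\{1,\dots,n\}$, with $n\ge2$. Every internal node $v$ has at least two children and a weight $\lambda_v>0$. Leaves have nonnegative weights. Let $G_v$ be the set of leaves below $v$, let $N=\sum_v|G_v|$, and let $d<n$ be the depth. For $\eta>0$, the proximal problem is

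$$\min_{x\in\mathbb R^n} f(x):=\tfrac12\|x-y\|^2+\eta\|x\|_0+\Omega(x),\qquad \Omega(x)=\sum_v\lambda_v\|x_{G_v}\|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The operators $\pi^\eta_\lambda$ and $\theta^\alpha_{\beta,\gamma}$ of [1] have $d\le2$, so $N\le3n$.

### 4.2. Reduction to Supports

Put $\phi_v(t)=(\sqrt t-\lambda_v)_+^2$. This function is convex, nondecreasing and 1-Lipschitz. For an internal node and $t,t'\ge\lambda_v^2$, its divided difference is

$$\phi_v[t,t']=1-\frac{2\lambda_v}{\sqrt t+\sqrt{t'}}, \tag{2}$$

which is the derivative when $t=t'$. For $S\subseteq[n]$, define

$$T_i(S)=y_i^2\,\mathbf 1\{i\in S\}\ \text{ at a leaf},\qquad T_v(S)=\sum_{c\text{ child of }v}E_c(S),\qquad E_v(S)=\phi_v(T_v(S)).$$

Write $E=E_{\rm root}$, $\rho=2\eta$, and $F(S)=E(S)-\rho|S|$.

**Lemma 1.** *We have $\min f=\frac12\|y\|^2-\frac12\max F$. Given $S$, a vector $x^S$ with $f(x^S)\le\frac12\|y\|^2-\frac12F(S)$ can be computed in $O(n)$ time. Moreover, $F$ is supermodular.*

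**Proof.** Let $y_S$ agree with $y$ on $S$ and vanish elsewhere, and put $x^S=\operatorname{prox}_\Omega(y_S)$. By [3, 4], $x^S$ is obtained by visiting children before parents and multiplying each current subvector $x_{G_v}$ by $(1-\lambda_v/\|x_{G_v}\|)_+$. Hence $x^S$ is supported in $S$ and $\|x^S\|^2=E(S)$. One upward pass computes the factors and one downward pass multiplies them.

Homogeneity of $\Omega$ gives $\Omega(x^S)=\langle y_S-x^S,x^S\rangle$. The minimum of $\frac12\|x-y\|^2+\Omega(x)$ over vectors supported in $S$ is therefore $\frac12\|y\|^2-\frac12E(S)$. The first two claims follow.

If $g$ is nondecreasing and supermodular, and $\phi$ is convex and nondecreasing, then

$$\phi(g(A\cup B))-\phi(g(B))\ge\phi\big(g(B)+g(A)-g(A\cap B)\big)-\phi(g(B))\ge\phi(g(A))-\phi(g(A\cap B)).$$

Induction on the tree proves the last claim. □

A *chain* is a sequence of sets $\emptyset=S_0\subsetneq\dots\subsetneq S_m$, called its *members*, with values $t_0=0,t_1,\dots,t_m$. Its $j$th *block* is $S_j\setminus S_{j-1}$. This block has *increment* $t_j-t_{j-1}$ and *slope*

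$$s_j=\frac{t_j-t_{j-1}}{|S_j\setminus S_{j-1}|}.$$

A chain is *concave* if its slopes strictly decrease. *Taking the hull* means keeping only the members for which $(|S_j|,t_j)$ is a vertex of the upper convex hull, including both endpoints. With blocks stored as linked lists, a stack scan does this in $O(m)$ time.

### 4.3. Efficient Computation of the Proximal Operator

#### 4.3.1. Exact Solution in Linear Time

Write $u\succeq v$ if $u$ is $v$ or an ancestor of $v$. For each internal node, define

$$R_v=\sqrt{T_v([n])},\qquad Q_v=\prod_{u\succeq v}\phi_u'(R_u^2).$$

If $Q_v>0$, put

$$C_v=\sum_{u\succeq v}\frac{\rho\lambda_u}{4Q_uR_u^2(R_u-\lambda_u)},\qquad \operatorname{key}_v(s)=\left\lfloor\operatorname{clip}\left(\frac{sQ_v/\rho-1}{C_v}\right)\right\rfloor,$$

where clip is the projection onto $[0,2n^{12}+1]$. If $Q_v=0$, put $\operatorname{key}_v\equiv0$. Two passes over the tree compute all $R_v$, $Q_v$ and $C_v$.

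**Theorem 1.** *Algorithm 1 computes a global minimizer of (1) in $O(N)$ time. In particular, $\pi^\eta_\lambda(y)$ and $\theta^\alpha_{\beta,\gamma}(y)$ can be computed exactly in $O(n)$ time.*

---

**Algorithm 1** Exact proximal step by integer sorting

1. Give leaf $i$ the chain $\emptyset\subset\{i\}$ with values $0,E_i(\{i\})$.
2. For each internal node $v$, in order of decreasing depth:
   - Concatenate the block lists of its children, and sort them stably by nonincreasing $\operatorname{key}_v(\text{slope})$.
   - Give each prefix the value $\phi_v(\text{sum of its increments})$.
   - Take the hull of the resulting chain.
3. Return $x^S$ for a member $S$ of the root chain with the largest $F(S)$.

---

The following lemma shows that the keys are fine enough.

**Lemma 2.** *Let $S^*$ maximize $F$, and let $v$ be an internal node. For all nonempty sets $A\subseteq S^*\cap G_v$ and $B\subseteq G_v\setminus S^*$, the numbers*

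$$s_A=\frac{T_v(S^*)-T_v(S^*\setminus A)}{|A|},\qquad s_B=\frac{T_v(S^*\cup B)-T_v(S^*)}{|B|}$$

*satisfy $\operatorname{key}_v(s_A)>\operatorname{key}_v(s_B)$.*

**Proof.** For $u\succeq v$, put $r_u=\sqrt{T_u(S^*)}\le R_u$ and

$$\theta_u=\phi_u'(r_u^2)\ \le\ \bar\theta_u=\phi_u[r_u^2,R_u^2]\ \le\ \Theta_u=\phi_u'(R_u^2).$$

Let $q_u$ and $\bar q_u$ be the products of $\theta$ and of $\bar\theta$ over $u$ and its ancestors. Write $u^+$ for the parent of $u$, with empty products above the root equal to 1.

If we change $S^*$ only inside $G_u$, then $E$ is a convex nondecreasing function of $T_u$, with derivative $q_u$ at $S^*$. It is also such a function of $E_u$, with derivative $q_{u^+}$. Removing $S^*\cap G_u$ lowers $E$ by at least $\rho$, by optimality. Hence

$$q_{u^+}E_u(S^*)\ge\rho. \tag{3}$$

In particular, $r_u>\lambda_u$ and $Q_u\ge q_u>0$.

Put $D_u=E_u([n])-E_u(S^*)$. We have $D_{u^+}\ge\bar\theta_{u^+}D_u$ below the root, and $D_{\rm root}\le\rho n$ by optimality. Therefore

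$$\bar q_u(R_u^2-r_u^2)=\bar q_{u^+}D_u\le\rho n. \tag{4}$$

*Comparison with the unpruned solution.* Let $K_u=\bar q_u/q_u\ge1$. Omitting the subscript $u$, put $r'=r-\lambda$ and $R'=R-\lambda$. By (3) and (4),

$$(R'/r')^2=1+D_u/E_u(S^*)\le1+n/K_{u^+}.$$

It follows that

$$\frac{\bar\theta}{\theta}=\frac{r'+R'}{r+R}\cdot\frac r{r'}\le\frac{1+R'/r'}2\le1+\frac n{4K_{u^+}}.$$

Thus $K_u\le K_{u^+}+n/4$, and so $K_u\le1+nd/4\le n^2$. Next,

$$\frac{4r'R'}{(r'+R')^2}=1-\frac{(R-r)^2}{(r'+R')^2}\le1-\frac{(R-r)^2}{(r+R)^2}=\frac{4rR}{(r+R)^2},$$

which says that $\theta\Theta\le\bar\theta^2$. Multiplying along the path gives

$$Q_u/q_u\le K_u^2\le n^4. \tag{5}$$

Define

$$c_u=\frac{\rho\lambda_u}{4q_ur_u^2(r_u-\lambda_u)},\qquad c=\sum_{u\succeq v}c_u.$$

Since $R/r\le R'/r'\le\sqrt{1+n}\le n$, inequality (5) yields $C_v\le c\le n^7C_v$.

*Location of the gap.* By (4) and $q_u\le\bar q_u$,

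$$1-\frac\theta\Theta\le\frac{\Theta-\theta}\theta\le\frac{\lambda(R^2-r^2)}{2\theta r^3}\le2nc_u.$$

Hence $1-q_v/Q_v\le2nc$. Together with (5), this gives

$$z:=\frac{Q_v/q_v-1}{C_v}\in[0,2n^{12}]. \tag{6}$$

*Width of the gap.* Adding $B$ raises $E$ by at most $\rho|B|$, and by convexity it raises $E$ by at least $q_vs_B|B|$. Hence $s_B\le\rho/q_v$.

Removing $A$ lowers $E$ by at least $\rho|A|\ge\rho$. By convexity it lowers each $T_u$ by at least $e=\rho/q_u$. Inequality (3) gives $e\le r(r-\lambda)$, so $r_-:=\sqrt{r^2-e}\ge\lambda$. The divided difference of $\phi_u$ over the actual decrease is therefore at most

$$\phi_u[r_-^2,r^2]=\theta-\frac{\lambda e}{r(r+r_-)^2}\le\theta-\frac{\lambda e}{4r^3}=\theta(1-c_u).$$

These divided differences are nonnegative. Multiplying them gives

$$\rho|A|\le s_A|A|\,q_v\prod_{u\succeq v}(1-c_u)\le\frac{s_A|A|\,q_v}{1+c}.$$

Thus $s_A\ge(1+C_v)\rho/q_v$. Before clipping, the argument of the key is at least $z+1$ for $s_A$ and at most $z$ for $s_B$. By (6), the keys differ as claimed. □

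**Proof of Theorem 1.** Fix a maximizer $S^*$ of largest cardinality. We show by induction that the chain at $v$ has values $E_v(S_j)$ and has $S^*\cap G_v$ as a member. Both claims hold at the leaves.

At an internal node, the key is monotone and the children's chains are concave. Stable sorting therefore preserves the order of each child's blocks, and the increments in a prefix $P$ sum to $T_v(P)$. This proves the claim about values.

Put $P=S^*\cap G_v$, which is a union of blocks by induction. If $P$ is $\emptyset$ or $G_v$, it is an endpoint of the chain. Otherwise, apply Lemma 2 to the last block inside $S^*$ of any child and the first block outside $S^*$ of any child. Their slopes are $s_A$ and $s_B$. By concavity, every block inside $S^*$ has a larger key than every block outside it. Hence $P$ is a prefix.

Suppose that taking the hull removes $P$. Its point then lies on or below the segment joining the points of two prefixes $P_1\subsetneq P\subsetneq P_2$. The number $F((S^*\setminus G_v)\cup P')$ is a convex function of $(|P'|,E_v(P'))$ and is nondecreasing in the second argument. Both $P_1$ and $P_2$ must therefore give maximizers, contradicting the choice of $S^*$. This completes the induction, and Lemma 1 proves correctness.

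For the running time, sort all blocks at one depth together, by node and key. Radix sort in base $\lceil\sqrt n\rceil$ needs a constant number of passes. The total cost is $O(N+d\sqrt n)$. The groups on a longest path have distinct sizes, so $N\ge d^2/2$. Since also $N\ge n$, the cost is $O(N)$. □

#### 4.3.2. Nearly Linear Time at Every Depth

A deep tree has an $O(n)$ description by parent pointers, but $N$ can be of order $n^2$. We now avoid this cost.

By Lemma 1, the function $\eta\mapsto\min f$ is piecewise linear on $[0,\infty)$. Counting 0, it has at most $n+1$ breakpoints. Let $\Delta$ be the distance from $\eta$ to the nearest one.

**Theorem 2.** *For every tree, the following hold.*

*(a) Given $0<\varepsilon\le1/2$, Algorithm 2 computes a chain in $O(n\log^8(n/\varepsilon))$ time. For every $\eta>0$, any member $S_j$ maximizing $t_j-2\eta|S_j|$ satisfies $f(x^{S_j})\le\min f+\varepsilon\|y\|^2$.*

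*(b) If $\Delta>0$, an exact minimizer can be computed in $O(n\log^8(n+\|y\|^2/\Delta))$ time, without knowledge of $\Delta$.*

Thus, for any fixed $c$, the exact solution takes $O(n\log^8n)$ time for all $\eta$ outside a set of measure $n^{-c}\|y\|^2$.

The case $y=0$ is trivial. Otherwise we scale the problem so that $\|y\|=1$, and undo the scaling on output. Set

$$\delta=\varepsilon/(10n)^3,\qquad \zeta=\delta^4,\qquad L=\lceil\log_2(1/\zeta)\rceil.$$

Then $\zeta\le\delta/(10^4L)$ and $\log_2n\le L$.

The values $t_1,\dots,t_m$ are held in the list of Lemma A2. A range of entries with first value $a$ and last value $b$ is *narrow* for $\lambda$ if

$$a-\lambda^2\ge\delta,\qquad b-a\le(a-\lambda^2)/(100L).$$

In $O(L^5)$ time, the list can insert or delete an entry, translate a range, apply $\phi_v$ to a range that is narrow for $\lambda_v$, or *read* an entry with error at most $\zeta$. Below, $t_j$ is the exact result of the updates, and a tilde denotes a quantity computed from readings.

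Each member also has a number called its *clock*. The clocks and blocks are kept in an ordinary balanced tree with range addition and range minimum. To *mark* a member is to set its clock to zero. For $0<j<m$, put $W_j=t_{j+1}-t_{j-1}$.

---

**Algorithm 2** Regularization path by lazy shrinkage

Give leaf $i$ the chain of Algorithm 1, deleting $\{i\}$ if its value is below $\delta$. Process each internal node $v$ after its children, with $\lambda=\lambda_v$:

1. Take over the chain and clocks of a child with the largest group.
2. For each other child:
   - Read its chain and take the hull, obtaining members $S'_b$, values $t'_b$ and slopes $s'_b$.
   - By binary search, find indices $\pi(b)$ with $s_{\pi(b)}\ge s'_b-2\zeta$ and $s_{\pi(b)+1}\le s'_b+2\zeta$, where $s_0=\infty$ and $s_{m+1}=-\infty$. Replace $\pi$ by its running maximum, and read all $t_{\pi(b)}$.
   - For $b=1,2,\dots$, add $t'_b-t'_{b-1}$ to the old entries of index above $\pi(b)$. Insert block $b$ just before them, with value $\tilde t_{\pi(b)}+t'_b$.
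   - Mark the new members and their neighbors, and call Repair.
3. While $S_1$ exists and $\tilde t_1\le\lambda^2+2\delta$, delete $S_1$.
4. Cut the list into runs by binary search. A run whose first reading is $\tilde a$ ends where the readings cross $\tilde a+(\tilde a-\lambda^2)/(200L)$.
5. From left to right, apply $\phi_v$ to each run, subtract $\kappa=\lambda/\big(4\tilde a(\sqrt{\tilde a}-\lambda)\big)$ from its clocks, and mark its first and last members. Then call Repair.

Finally, read and return the root chain.

**Repair.** While some member with $0<j<m$ has a nonpositive clock, *inspect* it:

- If $\tilde s_j-\tilde s_{j+1}\le\delta$, delete it and mark its neighbors.
- Otherwise, set its clock to $(\tilde s_j-\tilde s_{j+1})/(8\tilde s_j\tilde W_j)$.

Then delete the last member while $m\ge1$ and $\tilde s_m\le2\delta$.

---

**Proof.** We prove the first four parts below together, by induction along the execution. The invariant is that, after each Repair, the chain is concave and all slopes are at least $\delta$.

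*The list operations are valid.* Lemma A2 requires entries in $[0,2]$ with consecutive differences at least $\delta^2/4$. The upper bound on entries follows from $T_v\le1$ and the error bound below.

In Step 2, the slopes $s'_b$ are at least $\delta-2\zeta$, so differences remain at least $\delta/2$. Taking running maxima preserves both inequalities for $\pi(b)$, because both slope sequences decrease.

After Step 3, all entries are at least $\lambda^2+\delta$. Since $\zeta\le\delta/(10^4L)$, each run is narrow. From the start of one run to the start of the next, $t-\lambda^2$ grows by a factor of at least $1+1/(400L)$. There are thus $O(L^2)$ runs. Finally, $\phi_v'\ge\delta/4$ on $[\lambda^2+\delta,2]$ and $\phi_v(t)\le t$, so Step 5 keeps differences at least $\delta^2/4$.

*Concavity.* Put $\mu_j=\ln(s_j/s_{j+1})$. A member that is not marked keeps its neighbors. A merge translates the three values equally, and Step 5 treats them in one run.

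In the latter case $W_j$ decreases, and $\mu_j$ falls by $\ln(g_{j+1}/g_j)$, where $g_j=\phi_v[t_{j-1},t_j]$. With $r_i=\sqrt{t_i}$, Equation (2) gives

$$g_j=\frac{(r_{j-1}-\lambda)+(r_j-\lambda)}{r_{j-1}+r_j},\qquad g_{j+1}-g_j=\frac{2\lambda W_j}{(r_{j-1}+r_j)(r_j+r_{j+1})(r_{j-1}+r_{j+1})}.$$

In the run, $r_i$ and $r_i-\lambda$ are within a factor $1.01$ of $\sqrt{\tilde a}$ and $\sqrt{\tilde a}-\lambda$, respectively. The logarithm lies between $(g_{j+1}-g_j)/g_{j+1}$ and $(g_{j+1}-g_j)/g_j$. Therefore

$$\tfrac12\kappa W_j\le\ln(g_{j+1}/g_j)\le2\kappa W_j. \tag{7}$$

Suppose a member survives an inspection with $\mu_j=\mu$ and $W_j=W$, and put $\nu=1-e^{-\mu}$. The numbers $s_j-s_{j+1}$, $s_j$ and $W$ are at least $\delta/2$, and their readings have error at most $4\zeta$. The new clock therefore lies in $[\nu/(16W),\nu/(4W)]$.

While this clock is positive, (7) shows that $\mu_j$ has fallen by at most $\nu/2\le\mu/2$. Thus $\mu_j>0$. The chain is consequently concave after Repair, and the final deletions make all slopes at least $\delta$.

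*Running time.* If the clock just described expires without a mark, either $W_j$ has halved, or (7) shows that $\mu_j$ has fallen by at least

$$\nu/64\ge\min(\mu,1)/128.$$

Neither quantity increases between marks. At every survived inspection,

$$\delta/2\le W_j\le2,\qquad \delta/4\le\mu_j\le\ln(8n/\delta^2).$$

Each mark thus causes $O(L)$ inspections.

A coordinate lies in a child treated by Step 2 at most $\log_2n$ times. Hence at most $n(1+\log_2n)\le n^2$ nonempty members are ever created. Each insertion, deletion or run causes $O(1)$ marks, so there are $O(nL^2)$ marks. Including binary searches, we perform $O(nL^3)$ list operations, in $O(nL^8)$ time.

*Accuracy.* Say that a chain has error $\xi$ for a set function $g$ if $|t_j-g(S_j)|\le\xi$ for all $j$, and

$$\max_j(t_j-\sigma|S_j|)\ge\max_S\big(g(S)-\sigma|S|\big)-\xi\qquad\text{for all }\sigma\ge0. \tag{8}$$

A leaf chain has error at most $\delta$.

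Applying $\phi_v$ to both the values and $g$ does not increase the error. The first condition follows from the Lipschitz bound. For the second, fix $S$ and $\sigma$, and let $\theta=\phi_v'(g(S))\in[0,1]$. If $\theta=0$, then $\phi_v(g(S))=0$ and the empty member suffices. Otherwise, choose $j$ by (8) at $\sigma/\theta$. The tangent inequality gives

$$\phi_v(t_j)-\sigma|S_j|\ge\phi_v(g(S))-\sigma|S|-\theta\xi.$$

For a merge, fix $\sigma$ and choose $b$ maximizing $t'_b-\sigma|S'_b|$, so that $s'_b\ge\sigma\ge s'_{b+1}$. The merged chain contains $S_i\cup S'_b$ for $\pi(b)\le i\le\pi(b+1)$, where $\pi$ is extended by 0 and $m$ at the two ends. We have $s_i\ge\sigma-2\zeta$ for $i\le\pi(b)$, and $s_i\le\sigma+2\zeta$ for $i>\pi(b+1)$. Restricting $i$ to this interval thus loses at most $2n\zeta$. Including readings, the error for the sum of the two set functions is at most the sum of their errors plus $4n\zeta$.

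Each deletion adds at most $3n\delta$ to the error:

- A member deleted at an inspection lies at most $2n\delta$ above the chord of its neighbors.
- A deleted last member has increment at most $3n\delta$.
- A member deleted in Step 3 would have value at most $3\delta$ after $\phi_v$ is applied. We account for its deletion after that application.

The returned chain therefore has error at most $n\delta+4n^2\zeta+3n^3\delta+\zeta\le\varepsilon$ for $E$. Its best member at $\sigma$ is within $2\varepsilon$ of the maximum of $F_\sigma(S)=E(S)-\sigma|S|$. Lemma 1 proves (a).

*Exactness.* Run the algorithm with $\varepsilon=n^{-1},n^{-2},n^{-4},\dots$. Stop when $\rho\ge3\varepsilon$ and one member $P$ is best at both $\sigma=\rho-3\varepsilon$ and $\sigma=\rho+3\varepsilon$.

For $S\supsetneq P$, near-optimality at the first value gives

$$F(S)-F(P)\le2\varepsilon-3\varepsilon(|S|-|P|)<0.$$

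The second value gives $F(S)<F(P)$ for $S\subsetneq P$. By supermodularity, every $S$ satisfies

$$F(S)+F(P)\le F(S\cup P)+F(S\cap P)\le2F(P).$$

Hence $x^P$ is an exact minimizer.

On $[\rho-2\Delta,\rho+2\Delta]$, the function $\sigma\mapsto\max F_\sigma$ is affine, with some integer slope $-k$. If $|S|\ne k$, then $\max F_\sigma-F_\sigma(S)$ is nonnegative and affine there, with slope of absolute value at least 1. Once $\varepsilon\le\Delta/3$, this difference exceeds $2\varepsilon$ at both test values. Both best members then have size $k$, so they coincide and the test succeeds. The time bounds of successive runs grow geometrically, which proves (b). □

## 5. Lower Bounds

The next result shows that Theorem 1 needs rounding and has the best possible dependence on $n$ and $d$. It also shows that the dependence on $\Delta$ cannot be removed from Theorem 2(b).

**Theorem 3.** *Consider algorithms that receive $y$, $\eta$ and the weights, and return an exact minimizer of (1).*

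*(a) Without rounding, a single group requires $\Omega(n\log n)$ operations in the worst case.*

*(b) For $1\le d\le n/2$, some tree with $n$ leaves and depth $d$ requires $\Omega(nd)$ operations in the worst case, even with rounding.*

**Proof.** For a fixed tree and time bound, an algorithm unfolds into a finite computation tree with arithmetic operations, square roots and sign tests. Rounding can be replaced by subtractions of integer constants and sign tests. Given a minimizer, Lemma 1 yields $\max F$ in $O(n)$ further operations. Throughout, $\rho=1$ and the leaves have weight zero.

(a) Take $\lambda=1$. Let $a_1\ge\dots\ge a_n$ be the numbers $y_i^2$ in sorted order, and put $z_k=a_1+\dots+a_k$. Then $\max F=0$ if and only if $z_k\le b_k:=(1+\sqrt k)^2$ for all $k\ge1$. With $b_0=0$, the positive numbers $\beta_k=b_k-b_{k-1}$ strictly decrease. Define

$$Y=\Big\{y:\ \max F=0,\ \ \sum_i y_i^2=b_n,\ \ \sum_i y_i^4=\sum_k\beta_k^2\Big\}.$$

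For $y\in Y$, summation by parts gives

$$0=\sum_k(\beta_k^2-a_k^2)=\sum_{k<n}(b_k-z_k)(\beta_k+a_k-\beta_{k+1}-a_{k+1}).$$

The first factors are nonnegative and the second are positive, so $a=\beta$. Conversely, $a=\beta$ implies $y\in Y$. Thus $Y$ is finite and has at least $n!$ points.

Ben-Or [12] proved that a computation tree deciding a subset of $\mathbb R^n$ with $B$ connected components has depth at least $c_1\log B-c_2n$, for absolute constants $c_1,c_2>0$. Since a minimizer decides membership in $Y$ in $O(n)$ further operations, (a) follows.

(b) Put $m=n-d$ and use the nested groups $\{1,\dots,m+l\}$ for $l=1,\dots,d$. Let $\mathbb F_0$ be the field generated by the algorithm's finitely many constants. Choose

$$\lambda_l\in(0,1/d),\qquad \alpha_l\in(16,17),\qquad V\in(17d,18d)$$

algebraically independent over $\mathbb F_0$, and let $\mathbb F$ be the field they generate over $\mathbb F_0$. Given $z\in\mathbb R^m$ and $z_0=0$, set $y_i=\sqrt{z_i-z_{i-1}}$ for $i\le m$, and $y_{m+l}=\sqrt{\alpha_l}$.

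Every maximizer of $F$ contains the last $d$ coordinates. Indeed, if $m+l$ is the last one missing, adding it raises the value at group $l$ by at least $(\sqrt{\alpha_l}-\lambda_l)^2\ge9$. Each later group has input at least 16 and hence slope at least $1-1/(4d)$. Thus $E$ rises by at least $27/4>\rho$.

Let $H=h_d\circ\dots\circ h_1$, where $h_l(t)=(\sqrt{t+\alpha_l}-\lambda_l)^2$. On $[0,\infty)$, this function is increasing, unbounded and strictly convex, and $H(0)<V$. The sequence $b_i=H^{-1}(V+i)$, $0\le i\le m$, is therefore positive, increasing and strictly concave. For $z$ near $b=(b_1,\dots,b_m)$, we obtain $y_1>\dots>y_m>0$ and

$$\max F=\max_{0\le i\le m}\big(H(z_i)-i\big)-d.$$

Consequently, $\max F\le V-d$ if and only if $z\le b$ coordinatewise.

We next compute $[\mathbb F(b):\mathbb F]$. We have $b_i=w_{i,0}$, where

$$w_{i,d}=V+i,\qquad r_{i,l}=\sqrt{w_{i,l}},\qquad w_{i,l-1}=(r_{i,l}+\lambda_l)^2-\alpha_l.$$

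Adjoin the $r_{i,l}$ in the order $l=d,\dots,1$. At the first stage, the radicands are pairwise nonproportional linear polynomials in $V$. At stage $l-1$, the current field is a rational function field in $\alpha_l$, and the radicands are pairwise nonproportional linear polynomials in $\alpha_l$. At each stage, no nonempty product of the $m$ radicands is a square, so the extension has degree $2^m$. The whole tower has degree $2^{md}$.

The derivations $\partial/\partial\lambda_l$ and $\partial/\partial\alpha_l$ extend uniquely to every algebraic extension of $\mathbb F$, so they preserve $\mathbb F(b)$. By the chain rule,

$$\frac{\partial b_i}{\partial\alpha_l}=-\prod_{j<l}\Big(1+\frac{\lambda_j}{r_{i,j}}\Big)\ne0,\qquad \frac{\partial b_i}{\partial\lambda_l}=-2(r_{i,l}+\lambda_l)\frac{\partial b_i}{\partial\alpha_l}.$$

Thus every $r_{i,l}$ lies in $\mathbb F(b)$, and $[\mathbb F(b):\mathbb F]=2^{md}$.

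By Lemma A3, the worst-case time $M$ satisfies $M+O(n)\ge md\ge nd/2$. Writing the output requires $M\ge n$. Hence $M=\Omega(nd)$. □

## 6. Conclusions

Both proximal operators of MobilePrune can be solved globally in linear time. For general trees, the worst-case cost of an exact step is $\Theta(nd)$. Away from the breakpoints of the path, it is nearly linear at every depth.

These are operation counts over the reals. We have not studied floating-point implementations or optimized the exponent 8, and the algorithms do not cover groups that overlap without nesting.

## Appendix A

### Appendix A.1. Lemmas for Theorem 2

We use $\delta$, $\zeta$ and $L$ from Section 4.3.2.

**Lemma A1.** *Let $I_0,\dots,I_m$ be intervals of positive length with $I_k=f_k(I_{k-1})$ and $|I_m|\ge e^{-L}|I_0|$. Suppose that each $f_k$ is either a translation, or a map $(\sqrt t-\lambda)^2$ with $\lambda>0$ for which $I_{k-1}=[a,b]$ satisfies $b-a\le(a-\lambda^2)/(36L)$. Then, on $I_0$, the composition is within $11\cdot4^{-p}|I_m|$ of a polynomial of degree less than $p$.*

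**Proof.** Rescale every interval to $[0,1]$. A translation becomes the identity. Each other map becomes $\omega\mapsto\omega\,g(z)/g(b)$, where

$$z=a+\omega(b-a),\qquad g(z)=1-\frac{2\lambda}{\sqrt z+\sqrt a},\qquad g(b)=\frac{|I_k|}{|I_{k-1}|}\ge\frac{a-\lambda^2}{2a}.$$

For complex $|\omega|\le8$, we have $\operatorname{Re}z>0$, so this map is analytic. Moreover,

$$|g(z)-g(b)|=\frac{(1-g(b))\,|z-b|}{|\sqrt z+\sqrt a|\,|\sqrt z+\sqrt b|}\le(1-g(b))\frac{9(b-a)}a.$$

Hence

$$\left|\frac{g(z)}{g(b)}-1\right|\le\frac{1-g(b)}{2L}\le\frac1{2L}\ln\frac{|I_{k-1}|}{|I_k|}.$$

These bounds sum to at most $1/2$. By induction, an orbit starting in $|\omega|\le4$ stays in $|\omega|\le4e^{1/2}<8$. Cauchy's estimate bounds the $j$th Taylor coefficient of the rescaled composition by $8\cdot4^{-j}$. Summing over $j\ge p$ proves the lemma. □

**Lemma A2.** *Suppose that a list of at most $n$ reals always lies in $[0,2]$ and increases with differences at least $\delta^2/4$. A sequence of $M=2^{O(L)}$ insertions, deletions, range translations, shrinkages of narrow ranges and readings can be performed in $O(L^5)$ time each. Every reading has error at most $\zeta$.*

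**Proof.** Store the entries at the leaves of an AVL tree indexed by position, whose height is always at most $h^*=O(L)$. Extend each shrinkage by zero to $t\le\lambda^2$, so that all updates are nondecreasing and 1-Lipschitz on $\mathbb R$.

As in ordinary lazy propagation, every node $u$ has a pending composition $\Phi_u$ of updates. This map is used only in the analysis. The node stores an interval $J_u$ and approximate *samples* of $\Phi_u$ at the $p$ Chebyshev–Lobatto points of $J_u$, which include its endpoints. At a leaf, $J_u$ is the inserted value and there is one sample.

We take $p-1$ to be a power of two, so the points can be computed with square roots. Interpolation at these points has operator norm at most $1+\frac2\pi\ln p\le p$ [16, Theorem 15.2].

We use two procedures on internal nodes.

- To *push* $u$, interpolate its samples and apply the interpolant to the samples of its children. Their pending maps become $\Phi_u\circ\Phi_c$, and $u$ is cleared.
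- To *reset* $u$, let $J_u$ be the smallest interval containing its children's samples, and store exact samples of the identity.

An operation first pushes, from the top down, the $O(h^*)$ internal nodes on its search paths or involved in rotations. It then reads a leaf, restructures the tree, or applies its map directly to the samples at the roots of the $O(h^*)$ subtrees covering the range. Finally, it resets the cleared and new internal nodes from the bottom up. This costs $O(h^*p^2)$.

Between a reset of $u$ and its next push, the subtree of $u$ and the samples of its children are unchanged. Thus the interpolant is evaluated only in $J_u$.

We prove by induction on time that all sample errors are at most $\zeta/(h^*+1)$. Assume that this has held so far. Induction on height, using monotonicity and the Lipschitz bound, shows that at a reset of a node of height $h$, the endpoints of $J_u$ are within $h\zeta/(h^*+1)$ of the extreme entries below $u$. The images of these endpoints under later updates therefore stay within $\zeta$ of the extreme entries.

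All these image intervals have length between $\delta^2/8$ and 3, and $\delta^2/24\ge e^{-L}$. A narrow range enlarged by $\zeta$ at each end still satisfies the width condition of Lemma A1. That lemma shows that, when $u$ is pushed, $\Phi_u$ is within $\tau=33\cdot4^{-p}$ of a polynomial of degree less than $p$ on $J_u$.

Let $e_h$ be the largest sample error so far at heights at least $h$, so that $e_{h^*+1}=0$. Direct updates do not increase errors. A push adds at most $pe_{h+1}+(1+p)\tau$ to the error of a child of height at least $h$. The child's previous error is not amplified, because $\Phi_u$ is 1-Lipschitz. A sample receives at most $M$ pushes, so

$$e_h\le2Mp\,(e_{h+1}+\tau),\qquad\text{and hence}\qquad e_0\le(4Mp)^{h^*+1}\tau.$$

A sufficiently large $p=\Theta(L^2)$ makes this at most $\zeta/(h^*+1)$. This closes the induction and gives $O(L^5)$ time per operation. □

### Appendix A.2. A Lemma for Theorem 3

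**Lemma A3.** *Let $\mathbb F\subset\mathbb R$ be a field, and let $b\in\mathbb R^m$ have coordinates algebraic over $\mathbb F$. Suppose that a finite computation tree with constants in $\mathbb F$ decides whether $z\le b$ coordinatewise, for all $z$ near $b$. Then some path has at least $\log_2[\mathbb F(b):\mathbb F]$ multiplications, divisions and square roots in total.*

**Proof.** We work in the real closed field of Hahn series with real coefficients and exponents in the lexicographically ordered group $\mathbb Q^m$. The valuation of a series is its least exponent, and its sign is the sign of the corresponding coefficient. Let $X_i$ be the positive infinitesimal monomial whose exponent is the $i$th unit vector.

By Tarski's transfer principle, the tree is correct on inputs infinitesimally close to $b$. It therefore accepts $z_i=b_i-X_i$. Let $Z$ be the set of nonzero values on this path, including the inputs, and let $\Gamma_0$ be the group generated by their valuations.

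*The group $\Gamma_0$ has rank $m$.* Put $\Gamma=\Gamma_0+\mathbb Z^m$. By induction along the path, all values have exponents in $\Gamma$. For a square root, this follows by factoring out its leading term and using the binomial series.

If $\Gamma_0$ had smaller rank, the finitely generated group $\Gamma/\Gamma_0$ would map onto $\mathbb Z$. There would then be a nontrivial homomorphism $\chi:\Gamma\to\{\pm1\}$ that is trivial on $\Gamma_0$. It must equal $-1$ on some unit vector.

Multiplying each coefficient by $\chi$ of its exponent is an automorphism of the field of series with exponents in $\Gamma$. It fixes the constants and the leading term of every element of $Z$. It therefore preserves all signs and nonnegative square roots on the path. The transformed input is also accepted, although one of its coordinates is $b_i+X_i$. This is a contradiction.

*A lower bound on a degree.* Choose $g_1,\dots,g_m\in Z$ with linearly independent valuations, and put $\mathbb K=\mathbb F(Z)$. Choose polynomials $P_1,\dots,P_D$ over $\mathbb F$ whose values at $b$ form a basis of $\mathbb F(b)$ over $\mathbb F$.

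Every nontrivial $\mathbb F$-linear combination of the $P_j(z)$ has valuation zero, while distinct monomials in $g$ have distinct valuations. The products $g^\alpha P_j(z)$ are thus linearly independent over $\mathbb F$. Since $\mathbb K$ is finite over $\mathbb F(z)$, the elements $g_i$ form a transcendence basis, and $[\mathbb K:\mathbb F(g)]\ge D$.

*An upper bound on the same degree.* Introduce one unknown for each input and each result on the path. Each operation gives one equation:

$$w=w'\pm w'',\qquad w=w'w'',\qquad ww''=w',\qquad\text{or}\qquad w^2=w'.$$

For the square root of zero, use $w=0$. Add $m$ linear equations setting the chosen unknowns equal to $g_1,\dots,g_m$. This is a square system over $\mathbb F(g)$. If the path has $M$ multiplications, divisions and square roots, at most $M$ equations are quadratic and the rest are linear.

The computed values form a nonsingular solution. Indeed, the Jacobian of the operation equations is triangular and invertible in the result variables, so its kernel has dimension $m$. This kernel consists of the vectors $(\partial w)_w$ for the $\mathbb F$-derivations $\partial$ of $\mathbb K$, since these derivations also form a space of dimension $m$. A derivation vanishing on all $g_i$ is zero, so the Jacobian of the full system has trivial kernel.

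The $[\mathbb K:\mathbb F(g)]$ conjugates of this solution are distinct nonsingular solutions. Bézout's inequality bounds their number by the product of the degrees, which is at most $2^M$. Hence $D\le2^M$. □

## References

1. Shao, Y.; Zhao, K.; Cao, Z.; Peng, Z.; Peng, X.; Li, P.; Wang, Y.; Ma, J. MobilePrune: Neural Network Compression via ℓ₀ Sparse Group Lasso on the Mobile System. *Sensors* **2022**, *22*, 4081.
2. Bolte, J.; Sabach, S.; Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* **2014**, *146*, 459–494.
3. Jenatton, R.; Mairal, J.; Obozinski, G.; Bach, F. Proximal Methods for Hierarchical Sparse Coding. *J. Mach. Learn. Res.* **2011**, *12*, 2297–2334.
4. Liu, J.; Ye, J. Moreau-Yosida Regularization for Grouped Tree Structure Learning. In *Advances in Neural Information Processing Systems 23*; 2010; pp. 1459–1467.
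5. Zhao, Y. An ADMM Algorithm for a Generic ℓ₀ Sparse Overlapping Group Lasso Problem. *arXiv* **2023**, arXiv:2310.19012.
6. Han, S.; Gómez, A.; Pang, J.-S. On polynomial-time solvability of combinatorial Markov random fields. Preprint, Optimization Online, 2022.
7. Bhathena, A.; Fattahi, S.; Gómez, A.; Küçükyavuz, S. A Parametric Approach for Solving Convex Quadratic Optimization with Indicators Over Trees. Preprint, Optimization Online, 2024.
8. Hassin, R.; Tamir, A. Maximizing classes of two-parameter objectives over matroids. *Math. Oper. Res.* **1989**, *14*, 362–375.
9. Gonzalez, T. *Algorithms on Sets and Related Problems*; Technical Report; University of Oklahoma, 1975.
10. Agarwal, P.K.; Phillips, J.M.; Sadri, B. Lipschitz Unimodal and Isotonic Regression on Paths and Trees. *arXiv* **2009**, arXiv:0912.5182.
11. Basch, J.; Guibas, L.J.; Hershberger, J. Data structures for mobile data. *J. Algorithms* **1999**, *31*, 1–28.
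12. Ben-Or, M. Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing*; 1983; pp. 80–86.
13. Rabin, M.O. Proving simultaneous positivity of linear forms. *J. Comput. Syst. Sci.* **1972**, *6*, 639–650.
14. Strassen, V. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* **1973**, *20*, 238–251.
15. Lickteig, T. Semi-algebraic decision complexity, the real spectrum, and degree. *J. Pure Appl. Algebra* **1996**, *110*, 131–184.
16. Trefethen, L.N. *Approximation Theory and Approximation Practice*; SIAM: Philadelphia, PA, USA, 2013.
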